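# Optimal Coresets for Wasserstein Distributionally Robust Classification with Uncertain Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) trains a classifier against an adversary who can move features and, at a price $\gamma$, change labels. The known coresets for WDRO need a bounded parameter region, and their size depends on the data. Some restriction looks unavoidable, since ordinary logistic regression has no small coresets in the worst case. In this paper, we show that a finite label price removes the need for any restriction. Consider the $p$-th order Wasserstein ball of radius $\sigma\le\gamma$, with $m$ features and $K$ classes. For logistic regression and SVM, every dataset has an $\epsilon$-coreset of size $O_p\big((\gamma/\sigma)^pKm/\epsilon^2\big)$ that is valid for all parameters. This size is optimal up to a constant factor when $(\gamma/\sigma)^p\ge4$, $\epsilon$ is small, and the dimension is not too small. The existing notion of dual coreset cannot reach this bound, as it may need the entire dataset even in dimension three. We relax that notion and construct the relaxed object by a barrier argument. For two classes, we also give a polynomial-time sampling algorithm that loses only logarithmic factors.

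## 1 Introduction

Training data can be wrong in its labels as well as in its features. **Wasserstein distributionally robust optimization** (WDRO) guards against both kinds of error, by minimizing the largest risk among the distributions close to the data [2, 3]. Let the samples $\xi_i=(x_i,y_i)$, $i\in[n]$, lie in $\Xi=\mathbb R^m\times[K]$, where $K\ge2$. This space carries the feature-label metric
$$\mathtt d\big((x,y),(x',y')\big)=\|x-x'\|+\gamma\cdot\mathbf 1[y\ne y'],$$
where $\|\cdot\|$ is any norm and $0<\gamma<\infty$. For $p\ge1$ and $\sigma>0$, the **Wasserstein ball** $\mathbb B_{\sigma,p}(\mathbb P)$ consists of the distributions that can be coupled with $\mathbb P$ so that $\mathbb E\,\mathtt d^p\le\sigma^p$.

A *mass vector* $W=[w_1,\dots,w_n]$ has nonnegative entries that sum to one. Its **worst-case risk** at a linear classifier $\theta\in\mathbb R^{K\times m}$ is
$$R^W(\theta)=\sup\Big\{\mathbb E^{\mathbb Q}[\ell(\theta,\xi)]:\ \mathbb Q\in\mathbb B_{\sigma,p}\Big(\sum_iw_i\delta_{\xi_i}\Big)\Big\}.$$
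We write $R(\theta)$ when every $w_i$ equals $1/n$. Minimizing $R$ is expensive for large $n$, which led Huang, Huang, Liu and Ding [1] to introduce coresets for WDRO.

**Definition 1 ($\epsilon$-coreset).** For $\epsilon\in(0,1)$, a mass vector $W$ is an $\epsilon$-coreset if $R^W(\theta)\in(1\pm\epsilon)R(\theta)$ for all $\theta\in\mathbb R^{K\times m}$. Its size is the number of its nonzero entries.

In [1], the guarantee is restricted to a bounded region of parameters. The size grows with the radius of that region, the Lipschitz constant of the loss in $\theta$, and the reciprocal of the smallest dual loss.

Appendix B.2.2 of [1] discusses two extremes of the label price in logistic regression. When $\gamma$ is near zero, training is trivial. When $\gamma=\infty$, the problem becomes norm-regularized logistic regression. Enlarging the features then makes the regularizer negligible, and without it no small coreset exists [4]. This leaves a natural question about the range in between.

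*Does a finite label price make every dataset compressible? If so, how does the optimal coreset size depend on the price?*

### 1.1 Our Contribution

The answer depends on $\gamma$ and $\sigma$ only through
$$\mu:=\max\{1,(\gamma/\sigma)^p\}.$$
Thus $1/\mu$ is the fraction of labels that the adversary can afford to change. Our results cover the losses in Assumption 1 below, which include binary and multiclass logistic regression and SVM.

**Theorem 1 (Upper bound).** *Every dataset has an $\epsilon$-coreset of size $O_p(\mu Km/\epsilon^2)$, where the hidden constant depends only on $p$. The same mass vector is an $\epsilon$-coreset for every pair $(\sigma',\gamma')$ with $(\gamma'/\sigma')^p\le\mu$.*

**Theorem 2 (Lower bound).** *For each integer $k\ge1$ there are constants $c_k,C_k>0$ with the following property. Suppose that $\mu\ge4$, $\epsilon\le c_k$ and $m\ge C_k(\epsilon^{-2/k}+\log(K\mu))$. Then, for every norm, every $p\geq1$ and every loss in Assumption 1, some dataset has no $\epsilon$-coreset of size less than $c_k\,\mu Km/\epsilon^2$.*

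In this range the optimal size is therefore $\Theta\big((\gamma/\sigma)^pKm/\epsilon^2\big)$ for fixed $p$ and $k$. The upper bound has two steps.

**- From dual coresets to relaxed dual coresets.** The construction of [1] approximates one of the two terms of the dual objective in relative error. We show that this can require all $n$ points, and we measure the error against the whole dual objective instead. Our main observation is that the dual losses lift to sublinear functions whose asymmetry is controlled by the label price.

**- Building relaxed dual coresets.** We sparsify the lifted functions, at a cost linear in their asymmetry. This step proves existence, and we do not claim that it runs in polynomial time. For $K=2$, a second reduction gives a polynomial-time algorithm with size $\tilde O(\mu m/\epsilon^2)$ (Theorem 4).

### 1.2 Other Related Works

Relative-error coresets for logistic regression and SVM have relied on one of two assumptions. The first is that the data is far from linearly separable [4, 5]. Munteanu and Omlor [6] obtain a size nearly linear in the dimension and in the corresponding complexity measure, which is infinite for separable data. The second is regularization, which gives sizes that grow with the feature norms [7, 8]. Theorem 1 needs neither assumption, since our $\mu$ is determined by the model alone. Multiclass WDRO models are studied in [9, 10].

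Sums of seminorms have sparsifiers of nearly linear size [12]. Reis and Rothvoss [11] recently obtained linear size for $\ell_1$ norms. We take from [11] the use of the volume of a Minkowski difference, its convexity in each weight, and the repeated deletion of a constant fraction of the terms. Our functions are neither symmetric nor of rank one, so we replace the volume by the entropic barrier of Bubeck and Eldan [15].

Two-sided barriers in sparsification go back to [13], and Friedland [14] analyzes a penalized global optimum for matrix sums. The two Hessian facts behind Lemma 4 are classical for the volume of a polytope [16]. Our lower bound adapts the dense blocks used in lower bounds for directed cut sparsifiers [17].

## 2 Preliminaries

Let $\Delta_K$ be the probability simplex, $e_y$ a standard basis vector, and $\theta_y$ the $y$-th row of $\theta$.

**Assumption 1 (Loss).** There are continuous functions $\omega_y:\Delta_K\to[0,\bar\omega]$ such that
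$$\ell(\theta,(x,y))=\max_{q\in\Delta_K}\big\{\langle q-e_y,\theta x\rangle+\omega_y(q)\big\}.$$

For $z\in\mathbb R^K$, put $\ell_0(z,y)=\max_jz_j-z_y$ and $\operatorname{osc}(z)=\max_jz_j-\min_jz_j$. Let $\kappa=\kappa(\theta)=\max_{y,y'}\|\theta_y-\theta_{y'}\|_*$, where $\|\cdot\|_*$ is the dual norm. Then
$$|\langle q-e_y,\theta x\rangle|\le\operatorname{osc}(\theta x)\le\kappa\|x\|,\qquad 0\le\ell(\theta,(x,y))-\ell_0(\theta x,y)\le\bar\omega.\tag{1}$$
In particular, $\ell$ is nonnegative and $\kappa$-Lipschitz in $x$.

**Proposition 1 (Strong duality [18, 19]).** *Let $h_i(\theta,\lambda)=\sup_{\zeta\in\Xi}\{\ell(\theta,\zeta)-\lambda\mathtt d^p(\zeta,\xi_i)\}$. For every mass vector $W$,*
$$R^W(\theta)=\inf_{\lambda\ge0}\Big\{\lambda\sigma^p+\sum_iw_ih_i(\theta,\lambda)\Big\}.$$

We write $H=\frac1n\sum_ih_i$ and $\tilde H=\sum_iw_ih_i$. A pair $(\theta,\lambda)$ is *admissible* if $p\lambda r^{p-1}\ge\kappa$ for some $r\ge\gamma$. In that case $r=r(\theta,\lambda)$ denotes the smallest such number. The next two claims are proved in Appendix A.

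**Claim 1 (Lower bounds on $h_i$).** *For every $\rho\ge0$,*
$$h_i(\theta,\lambda)\ge\max\big\{0,\ \operatorname{osc}(\theta x_i)-\lambda\gamma^p,\ \kappa\rho-\lambda(\rho+\gamma)^p\big\}.$$

**Claim 2 (Length of the moves).** *If $(\theta,\lambda)$ is not admissible, then $h_i=\infty$ for every $i$. If it is admissible, the supremum defining $h_i$ can be restricted to features within distance $r$ of $x_i$.*

A function on $\mathbb R^D$ is *sublinear* if it is finite, convex and positively homogeneous. A nonnegative sublinear function $g$ is *$\nu$-balanced*, for $\nu\ge1$, if $g(-v)\le\nu g(v)$ for all $v$.

## 3 From Dual Coresets to Relaxed Dual Coresets

A dual $\epsilon$-coreset in the sense of [1] satisfies $\tilde H\in(1\pm\epsilon)H$ for all $\theta$ in the parameter region and all $\lambda\in[\kappa(\theta),\tau(\theta)]$. For $p=1$, the endpoint defined there satisfies $\tau(\theta)\ge\kappa(\theta)(1+1/\sigma)$. This requirement is too strong to give Theorem 1, as Appendix A shows with a circle example in the spirit of [4].

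**Proposition 2 (Dual coresets can be large).** *Consider binary logistic regression or SVM with the Euclidean norm, $p=1$ and $\gamma\ge2\sigma$. For every $n\ge3$ there are $n$ samples in $\mathbb R^3$ such that, on a sufficiently large parameter ball, every dual $\epsilon$-coreset has size $n$.*

The difficulty is that, for large $\lambda$, the effect of label changes appears only in the term $\lambda\sigma^p$. We therefore keep this term in the error bound.

**Definition 2 (Relaxed dual $\epsilon$-coreset).** A mass vector is a relaxed dual $\epsilon$-coreset if, for all admissible $(\theta,\lambda)$,
$$|\tilde H(\theta,\lambda)-H(\theta,\lambda)|\le\epsilon\big(H(\theta,\lambda)+\lambda\sigma^p\big).$$

**Lemma 1 (Sufficiency).** *A relaxed dual $\epsilon$-coreset is an $\epsilon$-coreset.*

*Proof.* At admissible pairs, $\lambda\sigma^p+\tilde H\in(1\pm\epsilon)(\lambda\sigma^p+H)$. At the other pairs, both quantities are infinite by Claim 2. Take the infimum over $\lambda$ and apply Proposition 1. $\square$

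The next lemma connects the label price to compressibility. The function $h_i$ is already convex in $(\theta,\lambda)$, but its slopes are unbounded, because the adversary's moves can be arbitrarily long. We rescale the moves by $r$ and linearize the resulting cost with a few extra coordinates.

**Lemma 2 (Lifting).** *There are nonnegative sublinear functions $f_1,\dots,f_n$ on $\mathbb R^{2Km+4}$, not depending on $\sigma$ or $\gamma$, with the following property. For every $\gamma$ and every admissible $(\theta,\lambda)$, there is a vector $v$ such that, for all $i$,*
$$f_i(v)=h_i(\theta,\lambda),\qquad f_i(-v)\le B_p\big(h_i(\theta,\lambda)+\lambda\gamma^p\big).$$
*The constant $B_p$ depends only on $p$.*

*Proof.* Put $c=\gamma/r\in(0,1]$. By Claim 2,
$$h_i=\max_{y\in[K],\,q\in\Delta_K,\,\|x\|\le1}\Big\{\langle q-e_y,\theta x_i+r\theta x\rangle+\omega_y(q)-\lambda r^p\big(\|x\|+c\,\mathbf 1[y\ne y_i]\big)^p\Big\}.\tag{2}$$

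Let $\psi(c)=c^p+(1+c)^p$, and for $t\in[0,1]$ let $\psi_t(c)=\psi(c)-(t+c)^p$. For $c>0$, the number $(t+c)^{p-2}$ lies between $c^{p-2}$ and $(1+c)^{p-2}$, so $\psi_t''\ge0$. On $[0,1]$ we also have $0\le\psi_t\le\psi\le2^{p+1}$ and $0\le\psi_t'\le p2^p$. A convex function is the maximum of its tangents, so
$$-(t+c)^p=\max_{c'\in[0,1]}\big\{\psi_t(c')+\psi_t'(c')(c-c')-\psi(c)\big\}.\tag{3}$$
Each expression in braces is linear in $(1,c,\psi(c))$ with bounded coefficients, and is at least $-(p+2)2^p$.

Substitute (3), with $t=\|x\|$, into the terms of (2) that have $y\neq y_i$. This gives $h_i=\sup_{a\in M_i}\langle a,v\rangle$, where
$$v=\big(\theta,\ r\theta,\ 1,\ \lambda r^p,\ \lambda r^pc,\ \lambda r^p\psi(c)\big)$$
and $M_i$ is a bounded set that does not depend on $\theta,\lambda,\sigma,\gamma$. Let $f_i$ be the support function of $M_i\cup\{0\}$. Since $h_i\ge0$, we have $f_i(v)=h_i$. By (1) and $\omega_y\ge0$,
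$$f_i(-v)\le\operatorname{osc}(\theta x_i)+\kappa r+(p+2)2^p\lambda r^p.$$

Claim 1 gives $\operatorname{osc}(\theta x_i)\le h_i+\lambda\gamma^p$, and admissibility gives $\kappa r\le p\lambda r^p$. It remains to bound $\lambda r^p$.

If $r=\gamma$, there is nothing to prove. Otherwise $p>1$ and $\kappa=p\lambda r^{p-1}$, by the minimality of $r$. Claim 1 with $\rho=r-\gamma$ then gives $h_i\ge\lambda r^p(p-1-pc)$. If $c\le\frac{p-1}{2p}$, it follows that $\lambda r^p\le\frac{2}{p-1}h_i$. If $c>\frac{p-1}{2p}$, then $\lambda r^p\le(\frac{2p}{p-1})^p\lambda\gamma^p$. $\square$

Since $\lambda\gamma^p/\mu\le\lambda\sigma^p$, Definition 2 tolerates an error of order $\epsilon\,(f_i(v)+f_i(-v)/\mu)$ per sample. The next section achieves this error on average.

## 4 The Construction of Relaxed Dual Coresets

We need the following tool. Its special case $f_i=|\langle a_i,\cdot\rangle|$, $\mu=1$, is the theorem of [11].

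**Theorem 3.** *Let $f_1,\dots,f_n$ be nonnegative sublinear functions on $\mathbb R^{d}$, and let $F=\frac1n\sum_if_i$. For $\mu\ge1$ and $\epsilon\in(0,1)$, there is a mass vector of size $O(\mu d/\epsilon^2)$ such that*
$$\Big|\sum_iw_if_i(v)-F(v)\Big|\le\epsilon\Big(F(v)+\frac{F(-v)}{\mu}\Big)\quad\text{for all }v\in\mathbb R^d.$$

### 4.1 The Construction Algorithm

Each round deletes at least a quarter of the remaining samples.

**Lemma 3 (One round).** *Let $g_1,\dots,g_N$ be $\nu$-balanced functions on $\mathbb R^D$, with $N\ge16D$. There is $s\in[-1,1]^N$, with at least $N/4$ entries equal to $-1$, such that*
$$\Big|\sum_is_ig_i(v)\Big|\le56\sqrt{\frac{\nu D}N}\,\sum_ig_i(v)\quad\text{for all }v.$$

> **Algorithm 1: Sparsifying the lifted functions**
>
> **Input:** $f_1,\dots,f_n$, $\mu$ and $\epsilon$.
>
> 1. Set $\nu=2\mu$, $D=d+1$, $\epsilon_1=\epsilon/8$, and $w_i=1/n$ for all $i$.
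> 2. Define the $\nu$-balanced functions $g_i(v,v_0)=f_i(v)+f_i(-v)/\nu+|v_0|$ on $\mathbb R^D$.
> 3. While $W$ has more than $10^6\nu D/\epsilon_1^2$ nonzero entries, apply Lemma 3 to the functions $w_ig_i$ with $w_i>0$, and replace each such $w_i$ by $(1+s_i)w_i$.
>
> **Output:** $W/\sum_iw_i$.

### 4.2 Theoretical Analysis

**The barrier.** Fix $\delta>0$ and nonzero vectors $v_1,\dots,v_J\in\mathbb R^D$ such that $P=\{a:\langle a,v_j\rangle\le1\text{ for all }j\}$ is bounded. Let $\chi$ be the distribution function of the density proportional to $\exp(-\frac1t-\frac1{\delta-t})$ on $(0,\delta)$. It is smooth, nondecreasing and log-concave. It is positive exactly on $(0,\infty)$ and equals one on $[\delta,\infty)$.

For $b\in(0,\infty)^J$ and $u\in\mathbb R^D$, define
$$I(b,u)=\int_{\mathbb R^D}e^{\langle u,a\rangle}\prod_{j=1}^J\chi\big(b_j-\langle a,v_j\rangle\big)\,da,\qquad\phi=\log I,\qquad\Phi(b)=\min_u\phi(b,u).$$

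The function $\phi$ is smooth. It is concave in $b$, because marginals of log-concave functions are log-concave [20]. Its Hessian $\phi_{uu}$ is the covariance matrix of a density, so it is positive definite. The product in the integrand is positive near $a=0$, so $\phi\to\infty$ as $\|u\|_2\to\infty$.

Hence the minimizer $u(b)$ is unique, and it is smooth by the implicit function theorem. The function $\Phi$ is therefore smooth and concave, and at $(b,u(b))$ we have
$$\pi:=\nabla\Phi=\nabla_b\phi\ge0,\qquad\nabla^2\Phi=\phi_{bb}-\phi_{bu}\phi_{uu}^{-1}\phi_{ub}.\tag{4}$$

**Lemma 4 (Properties of the barrier).**

1. *There is a finite constant $\Phi_0$ such that $\Phi(t\mathbf 1)\le\Phi_0+D\log t$ for all $t>0$, and $\Phi(2\delta\mathbf 1)\ge\Phi_0+D\log\delta$.*
2. *On every bounded set of vectors $b$, we have $\Phi(b)\le O(1)+\log\min_jb_j$.*
3. *If $g$ is $\nu$-balanced and $\hat g=(g(v_j))_{j\le J}$, then $-\hat g^\top\phi_{bb}\,\hat g\le2\nu\langle\pi,\hat g\rangle^2$ at $(b,u(b))$.*

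*Proof.* For part 1, let $\Phi_0=\inf_u\log\int_Pe^{\langle u,a\rangle}da$. This is finite because $P$ is bounded and contains a ball around the origin. At $b=t\mathbf 1$, the product of the $\chi$'s is at most the indicator of $tP$. At $b=2\delta\mathbf 1$, it is at least the indicator of $\delta P$. Rescaling $a$ and $u$ gives both bounds.

For part 2, take $u=v_j/b_j$ and integrate over the slices $\langle a,v_j\rangle=t$. The integrand is supported in a fixed bounded set, so $I(b,u)\le O(1)\int_{-\infty}^{b_j}e^{t/b_j}dt=O(b_j)$.

For part 3, we use two facts about $\phi_{bb}$.

- For $j\ne k$ we have $\partial_{b_j}\partial_{b_k}I\ge0$, since $\chi'\ge0$. Thus $-(\phi_{bb})_{jk}\le\pi_j\pi_k$.
- For $a\in\mathbb R^D$, let $\hat a=(\langle a,v_k\rangle)_k$. Translating the integral gives $\phi(b+t\hat a,u)=\phi(b,u)+t\langle u,a\rangle$ for small $t$. Thus $\phi_{bb}\hat a=0$.

Fix $j$, and let $a$ be a subgradient of $g$ at $v_j$. By sublinearity, $\langle a,\cdot\rangle\le g$, with equality at $v_j$. So the $j$-th entry of $\hat g-\hat a$ is zero. Its $k$-th entry lies between $0$ and $g(v_k)+g(-v_k)\le2\nu g(v_k)$. Therefore
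$$-(\phi_{bb}\hat g)_j=-\sum_{k\ne j}(\phi_{bb})_{jk}(\hat g-\hat a)_k\le2\nu\,\pi_j\langle\pi,\hat g\rangle.$$
Multiply by $g(v_j)\ge0$ and sum over $j$. $\square$

*Proof* **(of Lemma 3).** Let $G=\sum_ig_i$. By balance and convexity, $\{G=0\}$ is a subspace, and every $g_i$ is invariant under translations along it. We restrict to its orthogonal complement. If the complement is trivial, there is nothing to prove, and a smaller $D$ only strengthens the conclusion. So assume that $G(v)>0$ for $v\ne0$.

Set $\delta=8\sqrt{\nu D/N}$. It suffices to find $s\in[-1,1]^N$, with at least $N/2$ entries in $\{\pm1\}$, such that $|\sum_is_ig_i(v)|\le7\delta$ whenever $G(v)=1$. One of $s$ and $-s$ then proves the lemma.

The vectors in the cube with at least $N/2$ such entries form a compact set, and each $v$ imposes a closed condition. It is therefore enough to treat finitely many vectors $v_1,\dots,v_J$ with $G(v_j)=1$. We include positive multiples of $\pm e_1,\dots,\pm e_D$ among them, so that $P$ is bounded.

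*The potential.* Let $\Gamma$ be the $J\times N$ matrix with columns $\hat g_i$, so that $\Gamma\mathbf 1=\mathbf 1$. On the pairs $(s,t)$ with $s\in[-1,1]^N$ and $b^\pm:=t\mathbf 1\pm\Gamma s>0$, define
$$\Psi(s,t)=\Phi(b^+)+\Phi(b^-)-\frac{Dt}{\delta}+\frac DN\|s\|_2^2.$$
Concavity of $\Phi$ and Lemma 4(1) give
$$\Psi(s,t)-\Psi(0,2\delta)\le D\Big(2\log\frac t\delta-\frac t\delta+3\Big).$$
The right side is negative for $t\ge7\delta$. Together with Lemma 4(2), this shows that the set $\{\Psi\ge\Psi(0,2\delta)\}$ is compact. So $\Psi$ has a maximizer $(s,t)$, and it satisfies $\|\Gamma s\|_\infty<t<7\delta$. It remains to count the entries of $s$ in $\{\pm1\}$.

*The first-order condition.* Let superscripts $\pm$ denote evaluation at $(b^\pm,u(b^\pm))$, and put $A_i=\langle\pi^++\pi^-,\hat g_i\rangle\ge0$. Stationarity in $t$ and $\Gamma\mathbf 1=\mathbf 1$ give $\sum_iA_i=D/\delta$. Thus at most $N/4$ indices have $A_i>4D/(\delta N)$.

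The matrix $Q=-\Gamma^\top(\phi_{bb}^++\phi_{bb}^-)\Gamma$ is positive semidefinite. By Lemma 4(3), every index with $A_i\le4D/(\delta N)$ satisfies
$$Q_{ii}\le2\nu A_i^2\le\frac{32\nu D^2}{\delta^2N^2}=\frac D{2N}.\tag{5}$$

*The second-order condition.* Suppose that more than $N/2$ entries have $|s_i|<1$. Then a set $S$ of more than $N/4\ge4D$ of these indices satisfies (5). Consider the vectors $z$ supported on $S$ with $\phi_{ub}^+\Gamma z=\phi_{ub}^-\Gamma z=0$. They form a subspace of dimension at least $|S|-2D\ge|S|/2$.

The trace of $Q$ on this subspace is at most $\sum_{i\in S}Q_{ii}$. Hence the subspace contains a unit vector $z$ with $z^\top Qz\le D/N$. By (4),
$$z^\top(\nabla_s^2\Psi)z=\frac{2D}N-z^\top Qz>0.$$
Small steps in both directions $\pm z$ are feasible, so this contradicts maximality. $\square$

*Proof* **(of Theorem 3).** Algorithm 1 stops with the stated size. The relative error of its last round is at most $0.056\epsilon_1$. Going back one round shrinks the error bound by a factor of $\sqrt{3/4}$ or better. The errors therefore sum to less than $\epsilon_1/2$, and before normalization
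$$\sum_iw_ig_i\in(1\pm\epsilon_1)\frac1n\sum_ig_i.$$
Evaluating at $(v,v_0)=(0,1)$ gives $\sum_iw_i\in1\pm\epsilon_1$. After normalization, the relative error is at most $3\epsilon_1$.

For the normalized weights, let $E=\sum_iw_if_i-F$ and $\bar G(v)=F(v)+F(-v)/\nu$. Evaluating at $(v,0)$ and $(-v,0)$ gives
$$|E(v)+E(-v)/\nu|\le3\epsilon_1\bar G(v),\qquad|E(-v)+E(v)/\nu|\le3\epsilon_1\nu\,\bar G(v).$$
Eliminating $E(-v)$ yields $(1-\nu^{-2})|E(v)|\le6\epsilon_1\bar G(v)$. Since $\nu=2\mu\ge2$, we obtain $|E(v)|\le\epsilon(F(v)+F(-v)/\mu)$. $\square$

*Proof* **(of Theorem 1).** Apply Theorem 3, with accuracy $\epsilon/(1+B_p)$, to the functions of Lemma 2. For every admissible pair,
$$|\tilde H-H|\le\frac{\epsilon}{1+B_p}\Big(H+\frac{B_p}{\mu}(H+\lambda\gamma^p)\Big)\le\epsilon(H+\lambda\sigma^p).$$
Lemma 1 shows that $W$ is an $\epsilon$-coreset. The functions $f_i$ do not depend on $(\sigma,\gamma)$, and we used only $\gamma^p\le\mu\sigma^p$. This proves the second assertion as well. $\square$

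## 5 The Lower Bound

The hard dataset consists of about $\mu K$ groups, each of which needs about $m/\epsilon^2$ points. One obstacle is that the adversary could react differently to the coreset and to the full data, and so hide the error. We prevent this with a *decoy* point that attracts the entire budget in both cases.

*Proof* **(of Theorem 2).** Put $\beta_k=1/(3(k+4)8^{k+1})$, and assume $\epsilon\le\beta_k$. Set
$$T=\lfloor\mu\rfloor,\qquad N_0=\lceil m/2\rceil,\qquad N_1=\lfloor(\beta_k/\epsilon)^{2/k}\rfloor,\qquad\mathcal I=[N_0]\times[N_1]^k.$$

*The dataset.* The groups are indexed by $(t,y)\in[T]\times[K-1]$. Give them codes $c_{t,y}\in\{\pm1\}^{m_0}$ whose pairwise inner products are at most $m_0/2$ in absolute value. Random codes and Hoeffding's inequality show that $m_0=O(\log(K\mu))$ suffices.

For each $(i_0,\dots,i_k)\in\mathcal I$, group $(t,y)$ contains the *ordinary* point
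$$\bar x=(1,\ c_{t,y},\ e_{i_0},\ e_{i_1},\dots,e_{i_k},\ 0).$$
This uses $2+m_0+N_0+kN_1\le m$ coordinates when $C_k$ is large, and unused coordinates are zero. Add as many copies of the decoy $\bar x_*=(0,\dots,0,1)$ as there are ordinary points. Thus $n=2T(K-1)N_0N_1^k$. All labels equal $K$, and the features are $x_i=M\bar x_i$ for a large $M$.

*Reduction to label changes.* Let $R_0^W(\theta)$ be the largest expectation of $\ell_0(\theta\bar x,y)$ that can be reached from $W$ by relabeling mass at most $1/\mu$. Write $R_0$ for uniform weights. Every such relabeling lies in the Wasserstein ball. Conversely, a coupling with $\mathbb E\,\mathtt d^p\le\sigma^p$ relabels mass at most $1/\mu$, and it moves the features by at most $\sigma$ on average. By (1),
$$MR_0^W(\theta)\le R^W(\theta)\le MR_0^W(\theta)+\kappa(\theta)\sigma+\bar\omega.$$
We will use finitely many queries $\theta$, each independent of $M$ and with $R_0(\theta)>0$. So for large $M$, every $\epsilon$-coreset satisfies
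$$|R_0^W(\theta)-R_0(\theta)|\le2\epsilon R_0(\theta)\tag{6}$$
on all of them. Each query has $\theta_K=0$, so relabeling $\bar x$ as $y$ increases $\ell_0$ by $-\theta_y^\top\bar x$.

*The decoy keeps its mass.* Take $\theta_y=\bar x_*$ for all $y<K$. No relabeling increases the loss, so $R_0^W$ equals the total mass of the decoys. By (6), that mass is at least $1/4\ge1/\mu$.

*Box queries.* A *box* is a product set $U_0\times\dots\times U_k\subseteq\mathcal I$, possibly empty. Fix $t$, choose a box in each group $(t,y)$, and let $\mathcal B$ be their union. Using the box of group $(t,y)$, define $\theta_y$ so that, on an ordinary point with code $c$,
$$\theta_y^\top\bar x=2\Big(\frac{\langle c_{t,y},c\rangle}{m_0}-1\Big)+\sum_{l=0}^k\mathbf 1[i_l\in U_l]-k,$$
and so that $\theta_y^\top\bar x_*=-(k+3)$. This score equals $1$ on the chosen box of group $(t,y)$. On all other ordinary points it lies in $[-(k+3),0]$.

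Before relabeling, the loss is therefore the indicator of $\mathcal B$. Relabeling gains at most $k+3$ per unit of mass, with equality at the decoy. Hence $R_0^W=W(\mathcal B)+(k+3)/\mu$, and the same formula holds for uniform weights. In particular $R_0\le(k+4)/T$. Let $\mathcal E$ be the signed measure with masses $w_i-1/n$. Then (6) gives
$$|\mathcal E(\mathcal B)|\le2\epsilon(k+4)/T.\tag{7}$$

*A sparse vector violates (7).* Suppose that $W$ vanishes on at least half of the ordinary points. Choose $t$ such that it vanishes on at least half of the points in the groups $(t,\cdot)$. Let $\mathcal E_{y,i_0}$ be the restriction of $\mathcal E$ to the $N_1^k$ points of group $(t,y)$ with first index $i_0$. If $W$ vanishes on a fraction $\alpha$ of these points, then $\|\mathcal E_{y,i_0}\|_2\ge\sqrt\alpha\,N_1^{k/2}/n\ge\alpha N_1^{k/2}/n$. Summing,
$$\sum_{y,i_0}\|\mathcal E_{y,i_0}\|_2\ge\frac1{4TN_1^{k/2}}.$$

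Khintchine's inequality states that $\mathbb E|\langle a,s\rangle|\ge\|a\|_2/\sqrt2$ for a uniform sign vector $s$ [21]. We apply it in turn to independent sign vectors $s^1,\dots,s^k$, using the convexity of the Euclidean norm between applications. This gives
$$\mathbb E\Big|\sum_{i_1,\dots,i_k}\mathcal E_{y,i_0}(i_1,\dots,i_k)\,s^1_{i_1}\cdots s^k_{i_k}\Big|\ge2^{-k/2}\|\mathcal E_{y,i_0}\|_2.$$

For each $y$, sum over $i_0$ and fix signs that attain at least the expectation. Then choose signs $s^0_{i_0}$ that remove the absolute values. The result is a signed sum of the values of $\mathcal E$ on $2^{k+1}$ boxes. So some box $\mathcal B_y$ of group $(t,y)$ satisfies
$$|\mathcal E(\mathcal B_y)|\ge2^{-1-3k/2}\sum_{i_0}\|\mathcal E_{y,i_0}\|_2\ge8^{-k}\sum_{i_0}\|\mathcal E_{y,i_0}\|_2.$$

Split these boxes by the sign of $\mathcal E(\mathcal B_y)$. Keep the class with the larger total error, and make the other boxes empty. Then
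$$|\mathcal E(\mathcal B)|\ge\frac1{8^{k+1}TN_1^{k/2}}\ge\frac{3\epsilon(k+4)}T,$$
which contradicts (7). Thus every $\epsilon$-coreset has size more than $\frac12T(K-1)N_0N_1^k$. Since $N_1^k\ge2^{-k}\beta_k^2/\epsilon^2$, the theorem follows. $\square$

## 6 Applications

### 6.1 Multiclass Classification

Two standard losses satisfy Assumption 1.

- **Logistic regression.** The choice $\omega_y(q)=-\sum_jq_j\log q_j$ gives $\ell=\log\sum_je^{\theta_j^\top x}-\theta_y^\top x$.
- **SVM.** The choice $\omega_y(q)=1-q_y$ gives the Crammer–Singer loss $\ell=\max_j\{\mathbf 1[j\ne y]+(\theta_j-\theta_y)^\top x\}$.

Theorems 1 and 2 apply to both. A minimizer of $R^W$ over any parameter region is a $\frac{1+\epsilon}{1-\epsilon}$-approximate minimizer of $R$ over that region.

### 6.2 Binary Classification

For $K=2$, we use labels $\pm1$ and write $\theta\in\mathbb R^m$ for the difference of the two rows. Then $\ell=L(y\,\theta^\top x)$, where $L$ is the logistic or hinge loss, and $\kappa=\|\theta\|_*$. This is the model of [1, Section 5.1] with unrestricted features. In this case it suffices to approximate a single family of functions. Put $a_i=(y_ix_i,1)$.

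**Lemma 5 (Reduction to positive parts).** *Let $\epsilon\in(0,1)$. Suppose that nonnegative weights $w_i'$ satisfy*
$$\Big|\sum_i\Big(w_i'-\frac1n\Big)\langle a_i,v\rangle_+\Big|\le\frac{\epsilon}{20n}\sum_i\Big(\langle a_i,v\rangle_++\frac{|\langle a_i,v\rangle|}\mu\Big)\quad\text{for all }v.\tag{8}$$
*After normalization they form an $\epsilon$-coreset. This holds simultaneously for both losses, all norms, and all $(p,\sigma,\gamma)$ with $(\gamma/\sigma)^p\le\mu$.*

The proof is in Appendix A. Theorem 3 provides (8) with $O(\mu m/\epsilon^2)$ points, so here the constant in Theorem 1 is absolute. We can also obtain (8) by sampling. Below, $\tilde O$ hides factors polylogarithmic in the dimension, $\mu$ and $1/\epsilon$.

**Proposition 3 (Munteanu and Omlor [6, Theorem 1.5]).** *Let $A\in\mathbb R^{n\times D}$ satisfy $\|Av\|_1\le\mu\|(Av)_+\|_1$ for all $v$. For $j=1,2$, let $l_i^{(j)}=\sup_{Av\ne0}|(Av)_i|^j/\|Av\|_j^j$; these scores satisfy $\sum_il_i^{(j)}\le D$. For a suitable $\beta=\tilde O(\epsilon^{-2})$, keep each row independently with probability*
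$$\mathtt p_i\ge\min\big\{1,\ \beta(\mu l_i^{(1)}+l_i^{(2)}+1/n)\big\}$$
*and give it weight $1/\mathtt p_i$. With probability at least $0.99$, the weighted sample preserves $\|(Av)_+\|_1$ within a factor $1\pm\epsilon$ for all $v$.*

**Theorem 4.** *For binary logistic regression and SVM, a randomized polynomial-time algorithm returns, with probability at least $0.9$, an $\epsilon$-coreset of size $\tilde O(\mu m/\epsilon^2)$ with the simultaneous guarantee of Lemma 5.*

*Proof.* Compute the scores of the matrix with rows $a_i$, by linear programming and linear algebra. Keep sample $i$ with probability $\mathtt p_i=\min\{1,\beta(3\mu l_i^{(1)}+l_i^{(2)}+1/n)\}$ and weight $w_i'=1/(n\mathtt p_i)$. Here $\beta$ is chosen for accuracy $\epsilon/40$ and parameter $3\mu$.

For the analysis only, also sample the rows $\pm a_i/\mu$ independently, with the same probabilities $\mathtt p_i$. Let $A_1$ consist of all $3n$ rows, and let $A_2$ consist of the $2n$ auxiliary rows. Both matrices satisfy the hypothesis of Proposition 3 with parameter $3\mu$. In either matrix, the scores of a row are at most those of the corresponding $a_i$.

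So with probability at least $0.98$, the sample is accurate for both matrices. Subtracting the two estimates gives (8). The expected size is $O(\beta\mu m)$, and Markov's inequality completes the proof. $\square$

## 7 Conclusion

We have shown that a finite label price makes every dataset compressible for WDRO linear classification. In the range of Theorem 2, the optimal size is the number of parameters times $\epsilon^{-2}$, divided by the fraction of labels that the adversary can change. Three questions remain open. One is to reach this size in polynomial time. Another is to find the optimal size in fixed dimension. The third is whether a single coreset can attain the optimal error for all label prices at once.

## A Omitted Proofs

### A.1 Proof of Claim 1

Taking $\zeta=\xi_i$ gives $h_i\ge0$. Next, keep $x_i$ and choose the label with the smallest score. This costs at most $\lambda\gamma^p$, and by (1) the loss is at least $\operatorname{osc}(\theta x_i)$.

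For the third bound, choose $y,y'$ with $\|\theta_{y'}-\theta_y\|_*=\kappa$, ordered so that $(\theta_{y'}-\theta_y)^\top x_i\ge0$. Choose a unit vector $x$ with $(\theta_{y'}-\theta_y)^\top x=\kappa$. The point $\zeta=(x_i+\rho x,y)$ has loss at least $\kappa\rho$, and its distance from $\xi_i$ is at most $\rho+\gamma$. $\square$

### A.2 Proof of Claim 2

If the pair is not admissible, then either $p=1$ and $\lambda<\kappa$, or $\lambda=0<\kappa$. In both cases, letting $\rho\to\infty$ in Claim 1 gives $h_i=\infty$.

If the pair is admissible, consider a feature move of length $r'>r$. Shorten it to length $r$, keeping its direction and its label. The loss falls by at most $\kappa(r'-r)$. The penalty falls by at least $p\lambda r^{p-1}(r'-r)\ge\kappa(r'-r)$. So the shorter move is at least as good. $\square$

### A.3 Proof of Proposition 2

We use the notation of Section 6.2. Let $\alpha_i=2\pi i/n$, $x_i=(\cos\alpha_i,\sin\alpha_i,1)/\sqrt2$ and $y_i=1$. Put $z_i=\theta^\top x_i$. For $\lambda\ge\|\theta\|_2$ no feature move is profitable, so
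$$h_i=\max\{L(z_i),\ L(-z_i)-\lambda\gamma\}.$$
We have $L(-z_i)-L(z_i)\le2\|\theta\|_2\le\tau(\theta)\gamma$. Hence $h_i(\theta,\tau(\theta))=L(z_i)$.

Fix $i$, choose $c$ with $\cos(2\pi/n)<c<1$, and let $\theta=t(-\cos\alpha_i,-\sin\alpha_i,c)$. As $t\to\infty$, we have $L(z_i)\to\infty$ and $L(z_j)\to0$ for all $j\ne i$. Thus $H\to\infty$, while $\tilde H\to0$ uniformly over mass vectors with $w_i=0$. On a sufficiently large ball, every dual $\epsilon$-coreset therefore has $w_i>0$ for all $i$. $\square$

### A.4 Proof of Lemma 5

Fix an admissible pair, and put $z_i=y_i\theta^\top x_i$ and $b=\lambda\gamma^p$. Since $L$ is nonincreasing, $h_i=\varphi(z_i)$, where
$$\varphi(z)=\sup_{\rho\ge0}\max\big\{L(z-\kappa\rho)-\lambda\rho^p,\ L(-z-\kappa\rho)-\lambda(\rho+\gamma)^p\big\}.$$
This function is finite, convex and $1$-Lipschitz. Since $L(z)\ge\max\{0,-z\}$, it satisfies $\varphi(z)\ge\max\{0,|z|-b\}$. So it attains its minimum, and its slopes tend to $\pm1$ at $\pm\infty$. Integrating its derivative on each side of a minimizer gives probability measures $\eta_\pm$ with
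$$\varphi(z)=\min\varphi+\int(z-t)_+\,d\eta_+(t)+\int(t-z)_+\,d\eta_-(t).$$

Let $\eta=\eta_++\eta_-$. For $z>0$,
$$2z-\int\min\{z,|t|\}\,d\eta=\varphi(z)+\varphi(-z)-2\varphi(0)\ge2z-2b-2\varphi(0).$$
Letting $z\to\infty$ gives $\int|t|\,d\eta\le2b+2\varphi(0)$. Put $Z=\frac1n\sum_i|z_i|$. Then $Z\le H+b$, and the Lipschitz property gives $\varphi(0)\le H+Z$. Therefore
$$\int\frac1n\sum_i|z_i-t|\,d\eta(t)\le2Z+2b+2\varphi(0)\le6(H+b).$$

Write $\epsilon_1=\epsilon/20$. Inequality (8) at $v=(0,1)$ gives $|\sum_iw_i'-1|\le2\epsilon_1$. Now apply (8) at $v=\pm(\theta,-t)$ and integrate against $\eta_\pm$. We obtain
$$\Big|\sum_iw_i'h_i-H\Big|\le2\epsilon_1H+\frac{6\epsilon_1}\mu(H+b)\le8\epsilon_1(H+\lambda\sigma^p).$$
After normalization, the error is at most $\frac{10\epsilon_1}{1-2\epsilon_1}(H+\lambda\sigma^p)\le\epsilon(H+\lambda\sigma^p)$, and Lemma 1 applies. Condition (8) involves only the data, $\mu$ and $\epsilon$, so the conclusion holds simultaneously for all the stated models. $\square$
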